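\documentclass[letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\widetilde{\mathcal{U}}}
\newcommand{\bX}{\mathbb{X}}
\newcommand{\dif}{\,\mathrm{d}}

\title{Eliciting Risk Aversion via Chains of Ties:\\ A Short Proof of Identifiability and of the Convergence Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\footnotesize
\begin{tabular}{l@{\ }p{350pt}}
\hline\\[-.2em]
\textsc{Abstract}: & Cheng, Coache and Jaimungal showed that binary-choice questions identify a client's cost function and spectral risk measure, and that $N$ designed questions give an error of order $N^{-1/2}$ up to a logarithmic factor. We derive both results from one elementary inequality. Its proof follows a chain of near-ties down to small probabilities, where every distortion with bounded slope is almost linear. Under the original hypotheses, the same argument improves the rate to $N^{-2}$ up to a logarithmic factor, and this exponent is optimal.\\[.5em]
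\textsc{Keywords}: & robo-advising, preference elicitation, spectral risk measures, Schr\"oder's equation\\[.5em]
\hline
\end{tabular}}

\section{Introduction}\label{sec:Intro}

A robo-advisor needs a numerical description of a client's attitude to risk, and few clients can supply one. Most can, however, choose between two simple lotteries. Cheng, Coache and Jaimungal \cite{CCJ} study how much such choices reveal when both the client's cost function and the client's spectral risk measure are unknown.

Their main result has a qualitative part and a quantitative part.\footnote{Numbers refer to the version of \cite{CCJ} whose Section 6 treats the convergence rate.} First, any two different risk aversions disagree on some question \cite[Theorem 4.2]{CCJ}, which leads to identification from finitely many questions. Second, if the risk spectrum is Lipschitz, then $J\lceil\log_2J\rceil$ designed questions determine the risk aversion up to an error $O(J^{-1/2})$ \cite[Theorem 6.3]{CCJ}.

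The proofs in \cite{CCJ}, the only ones we know of, start from a six-part lemma on the client's indifference curve and then take separate routes. Identifiability comes from a two-case analysis in which difference quotients blow up. The rate comes from a perturbation analysis that differentiates the curve and compares products of its derivatives along its iterates.

We replace all of this with one observation. Let $c$ be the unknown cost and $h$ the distortion function of the risk measure. A tie between two lotteries says that $h(q)=c\,h(p)$, so $n$ successive ties lead from $p$ to a small probability $p_n$ with $h(p_n)=c^nh(p)$. Since $h$ is almost linear near $0$, the observable number $p_n$ is almost proportional to the unknown number $h(p)$. The normalization $h(1)=1$ fixes the constant of proportionality. For exact ties this is the classical idea behind Koenigs' solution of Schr\"oder's equation \cite{Koenigs}. We stop the iteration after finitely many steps and allow inexact ties, which gives the following.

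\begin{itemize}
\item One inequality: Lemma~\ref{lem:Chain} compares two risk aversions that share chains of near-ties. Its proof needs only the triangle inequality, and no indifference curve is constructed.
\item Identifiability: Theorem~\ref{thm:Sep}, which contains \cite[Theorem 4.2]{CCJ}, is the case of exact ties. Finite-sample identifiability follows in Theorem~\ref{thm:Finite}, with a necessary correction to its original statement.
\item Convergence rate: Theorem~\ref{thm:Rate}, which contains \cite[Theorem 6.3]{CCJ}, is the case of ties found by bisection. It also gives the error $O(N^{-2}\ln^8N)$ after $N$ questions. The simplification does not depend on our choice of design: Proposition~\ref{prop:Grid} recovers the original rate for the original design.
\end{itemize}

Section~\ref{sec:Pre} recalls the model, and Section~\ref{sec:Aux} states the inequality. Sections~\ref{sec:Iden} and~\ref{sec:Rate} apply it to identifiability and to the rate. Section~\ref{sec:Disc} discusses sharpness, and Section~\ref{sec:Conc} concludes. Earlier work is reviewed in Appendix~\ref{sec:Related}, and the remaining proofs are in Appendix~\ref{sec:Proofs}. No result of \cite{CCJ} is used.

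\section{Preliminaries}\label{sec:Pre}

\paragraph{Spectral risk measures.} Let $\mu$ be a Borel probability measure on $[0,1]$ with no mass at $1$. Its spectrum is
\[
\sigma_\mu(\alpha):=\int_{[0,\alpha]}\frac{\mu(\mathrm dr)}{1-r},\quad\alpha\in[0,1),\qquad\sigma_\mu(1):=\sigma_\mu(1-).
\]
This function is nonnegative and nondecreasing, and it integrates to $1$ by Tonelli's theorem. The risk of a bounded random variable $Z$ with quantile function $F_Z^{-1}$ is
\[
\rho_\mu(Z):=\int_0^1\sigma_\mu(\alpha)F_Z^{-1}(\alpha)\dif\alpha.
\]
Equivalently, $\rho_\mu(Z)$ is the $\mu$-mixture of the average values at risk $(1-r)^{-1}\int_r^1F_Z^{-1}$; see \cite{Acerbi}. For $\lambda\in(1,\infty]$, let $\cP_\lambda$ be the set of $\mu$ with $\sigma_\mu(1)<\lambda$. For finite $\lambda>1$ and $\lambda'>0$, let $\cP_{\lambda,\lambda'}$ be the set of $\mu\in\cP_\lambda$ whose spectrum is $\lambda'$-Lipschitz.

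\paragraph{Risk aversion modeling.} There are three states, $\bX=\{x_0,x_1,x_2\}$, with costs $C(x_0)=0$, $C(x_1)=c$ and $C(x_2)=1$. A risk aversion is a pair $(c,\mu)$, and the client's is $(c_0,\mu_0)$. As in \cite{CCJ}, errors are measured by
\[
d\big((c,\mu),(\hat c,\hat\mu)\big):=|c-\hat c|+\cU(\mu,\hat\mu),\qquad
\cU(\mu,\hat\mu):=\sup_f\Big|\int_0^1f\,(\sigma_\mu-\sigma_{\hat\mu})\dif\alpha\Big|,
\]
where $f$ ranges over the nondecreasing right-continuous maps $[0,1]\to[0,1]$. Two risk aversions are \emph{different} if their distance is positive.

\paragraph{Interactive questioning.} A question is a pair of distributions on $\bX$, labeled A and B. The client picks one that minimizes $\rho_{\mu_0}(C_0(X))$, breaking ties arbitrarily. In the question $G_{p,q}$, option A gives $x_1$ with probability $p$, option B gives $x_2$ with probability $q$, and both give $x_0$ otherwise. A risk aversion is \emph{consistent} with the recorded answers if each of them is also a minimizer under that risk aversion.

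\section{Auxiliary quantities}\label{sec:Aux}

\subsection{Distortion functions}

For finite $\lambda$, let $\cH_\lambda$ be the set of concave, nondecreasing, $\lambda$-Lipschitz functions $h$ on $[0,1]$ with $h(0)=0$ and $h(1)=1$. By concavity, such an $h$ satisfies $h(p)\ge p$, has a right derivative $h'(0)\in[1,\lambda]$, and is strictly increasing on $\{h<1\}$. If $\mu\in\cP_\lambda$, then its distortion function
\[
h_\mu(p):=\int_{1-p}^1\sigma_\mu(\alpha)\dif\alpha
\]
belongs to $\cH_\lambda$.

For nondecreasing $f:[0,1]\to[0,1]$, the set $\{f>t\}$ is empty or an interval ending at $1$. Writing $\ell(t)$ for its length, Tonelli's theorem gives $\int_0^1f\sigma_\mu=\int_0^1h_\mu(\ell(t))\dif t$. Hence
\begin{equation}\label{eq:U}
\cU(\mu,\hat\mu)=\|h_\mu-h_{\hat\mu}\|_\infty,
\end{equation}
where the inequality ``$\ge$'' comes from $f=\mathbf 1_{[1-p,1]}$. Taking $f=F^{-1}_{C(X)}$ instead gives
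\begin{equation}\label{eq:Risk}
\rho_\mu(C(X))=c\,h_\mu\big(\mathbb P(X\ne x_0)\big)+(1-c)\,h_\mu\big(\mathbb P(X=x_2)\big).
\end{equation}
In particular, options A and B of $G_{p,q}$ have risks $c\,h_\mu(p)$ and $h_\mu(q)$.

\subsection{Chains of ties}

Fix $(c,h)\in(0,1)\times\cH_\lambda$ and $(\hat c,\hat h)\in[0,1]\times\cH_\lambda$. When a client is compared with a candidate $(\hat c,\hat\mu)$, these stand for $(c_0,h_{\mu_0})$ and $(\hat c,h_{\hat\mu})$. For $\delta\ge0$, call $(p,q)\in[0,1]^2$ a \emph{$\delta$-tie} if
\[
|h(q)-c\,h(p)|\le\delta\quad\text{and}\quad|\hat h(q)-\hat c\,\hat h(p)|\le\delta.
\]
A \emph{$\delta$-chain} of length $n$ from $p$ is a sequence $p=p_0,p_1,\dots,p_n$ in which each $(p_{i-1},p_i)$ is a $\delta$-tie.

Near $0$, the two distortions are proportional to first order. Precisely, put
\[
k:=\frac{h'(0)}{\hat h'(0)}\in(0,\lambda],\qquad\omega(t):=\max_{0\le x\le\min(t,1)}|h(x)-k\hat h(x)|.
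\]
The function $h-k\hat h$ and its derivative vanish at $0$, so $\omega(t)=o(t)$ as $t\downarrow0$. The next lemma, proved in Section~\ref{pf:Chain}, carries this local agreement back along a chain.

\begin{lemma}\label{lem:Chain}
Suppose there are $\delta$-chains of length $n\ge1$ from $p$ and from $1$. Let $\eta:=\delta\sum_{i=0}^{n-1}\max(c,\hat c)^i$, so that $\eta\le n\delta$. Then
\begin{align}
|h(p)-\hat h(p)|&\le2c^{-n}\big((1+\lambda)\eta+\omega(c^n+\eta)\big),\label{eq:h}\\
|c-\hat c|&\le\|h-\hat h\|_\infty+2\delta.\label{eq:c}
\end{align}
\end{lemma}

\section{Identifiability}\label{sec:Iden}

Taking $\delta=0$ and $n\to\infty$ in Lemma~\ref{lem:Chain} gives the existence of a distinguishing question. The details are in Section~\ref{pf:Sep}.

\begin{theorem}\label{thm:Sep}
Let $(c_0,\mu_0)\in(0,1)\times\cP_\infty$ and $(\hat c,\hat\mu)\in[0,1]\times\cP_\infty$ be different. Then there is a question $G_{p,q}$ on which one of them strictly prefers {\rm A} and the other strictly prefers {\rm B}.
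\end{theorem}

Compactness turns this into a finite-sample statement; see Section~\ref{pf:Finite}.

\begin{theorem}\label{thm:Finite}
Let $G_1,G_2,\dots$ be questions whose closure contains every $G_{p,q}$. Let $\lambda\in(1,\infty)$, let $\varepsilon>0$, and let $I\subset(0,1)$ be compact. Then there is $N$ such that, for every client $(c_0,\mu_0)\in I\times\cP_\lambda$, each $(\hat c,\hat\mu)\in[0,1]\times\cP_\lambda$ consistent with the answers to $G_1,\dots,G_N$ satisfies $d((c_0,\mu_0),(\hat c,\hat\mu))<\varepsilon$.
\end{theorem}

Enumerating the $G_{p,q}$ with rational $p,q$ gives \cite[Theorem 4.6]{CCJ}, subject to the correction below. Independent uniformly distributed questions are almost surely dense. For them, therefore, the supremum of the errors of consistent candidates tends to $0$ almost surely, which is the consistency result \cite[Corollary 4.7]{CCJ}.

\begin{remark}
In \cite[Theorem 4.6]{CCJ}, one finite list of questions $G_{p_n,q_n}$ is said to serve all $c_0\in(0,1)$. No such list exists. Given a list, choose $c_0$ smaller than every positive $q_n$. If $q_n>0$, then $c_0h_\mu(p_n)<q_n\le h_\mu(q_n)$, so A is strictly preferred for every $\mu$. If $q_n=0$, the preference depends only on whether $p_n=0$. Thus the answers say nothing about $\mu_0$. In Theorem~\ref{thm:Finite} the sequence of questions is universal, and $N$ depends on the client only through $\lambda$ and $I$.
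\end{remark}

\section{Convergence rate with design}\label{sec:Rate}

We now work under the hypothesis of \cite[Theorem 6.3]{CCJ}. In this section and in Section~\ref{pf:Grid}, implied constants and thresholds depend only on $c_0$, $\lambda$ and $\lambda'$.

\begin{assumption}\label{as:Lip}
The client $(c_0,\mu_0)$ and the candidate $(\hat c,\hat\mu)$ belong to $(0,1)\times\cP_{\lambda,\lambda'}$.
\end{assumption}

A difference of two nonincreasing $L$-Lipschitz functions is $L$-Lipschitz. So, under this assumption, $(h-\hat h)'$ is $\lambda'$-Lipschitz and $(h-k\hat h)'$ is $\lambda\lambda'$-Lipschitz. The latter vanishes at $0$, whence
\begin{equation}\label{eq:omega}
\omega(t)\le\tfrac12\lambda\lambda't^2.
\end{equation}

\paragraph{Bisection.} A $b$-step bisection at $p$ starts from $[l,r]=[0,1]$. At each step, it asks $G_{p,q}$ with $q=(l+r)/2$, and sets $r:=q$ if the answer is A and $l:=q$ otherwise. Its output is the final $r$. The inequalities $h(l)\le c\,h(p)\le h(r)$ hold at every step, and so do their analogues for any consistent candidate. At the end $r-l=2^{-b}$, so
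\begin{equation}\label{eq:Bis}
(p,r)\text{ is a $\lambda2^{-b}$-tie.}
\end{equation}

\paragraph{The design $D(m,n)$.} For each $j=1,\dots,m$, start from $p_0=j/m$. For $i=1,\dots,n$, let $p_i$ be the output of an $n^2$-step bisection at $p_{i-1}$. This takes $mn^3$ questions and requires no knowledge of $c_0$, $\mu_0$, $\lambda$ or $\lambda'$.

\begin{theorem}\label{thm:Rate}
Under Assumption~\ref{as:Lip}, for all large $n$ and all $m\ge1$, a candidate consistent with the answers to $D(m,n)$ satisfies
\begin{equation}\label{eq:Rate}
\max\big\{|c_0-\hat c|,\ \cU(\mu_0,\hat\mu)\big\}\le(4+2\lambda+4\lambda\lambda')\,c_0^{\,n}+\frac{\lambda'}{m^2}.
\end{equation}
In particular:
\begin{itemize}
\item[(a)] with $m=n=\lfloor J^{1/4}\rfloor$, at most $J$ questions give errors $O(J^{-1/2})$;
\item[(b)] with $n=\lceil(\ln N)^{4/3}\rceil$ and $m=\lfloor N/n^3\rfloor$, at most $N$ questions give errors $O(N^{-2}\ln^8N)$.
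\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{eq:Bis}, the design produces $\delta$-chains of length $n$ from $1/m,2/m,\dots,1$, with $\delta=\lambda2^{-n^2}$. For large $n$ we have $\eta\le n\delta\le c^{2n}$. Then \eqref{eq:omega} gives $\omega(c^n+\eta)\le2\lambda\lambda'c^{2n}$, and \eqref{eq:h} gives
\[
|h(j/m)-\hat h(j/m)|\le(2+2\lambda+4\lambda\lambda')\,c^n,\qquad j=0,\dots,m,
\]
the case $j=0$ being trivial. On each grid interval, $h-\hat h$ is within $\lambda'/m^2$ of its linear interpolant, because the derivative of their difference is $\lambda'$-Lipschitz and has a zero by Rolle's theorem. Now \eqref{eq:U} and \eqref{eq:c} yield \eqref{eq:Rate}. In both (a) and (b) we have $c^n=o(m^{-2})$, so the errors are $O(m^{-2})$.
\end{proof}

Since $J\le J\lceil\log_2J\rceil$ for $J\ge2$, part (a) proves \cite[Theorem 6.3]{CCJ}. That theorem asserts only that a suitable design exists. Lemma~\ref{lem:Chain} also handles the particular design used to prove it in \cite{CCJ}; see Section~\ref{pf:Grid}.

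\begin{proposition}\label{prop:Grid}
Run a $\lceil\log_2J\rceil$-step bisection at each of $1/J,2/J,\dots,1$. Under Assumption~\ref{as:Lip}, a consistent candidate satisfies $|c_0-\hat c|+\cU(\mu_0,\hat\mu)=O(J^{-1/2})$.
\end{proposition}

\section{Discussion on sharpness and extensions}\label{sec:Disc}

\subsection{The exponent is optimal}

A counting argument, given in Section~\ref{pf:Lower}, shows that only the logarithmic factor in Theorem~\ref{thm:Rate}(b) can be improved, even when the cost is known.

\begin{proposition}\label{prop:Lower}
Fix $c_0\in(0,1)$ and let $\beta:=\min\{1,(\lambda-1)/2,\lambda'/4\}$. For every deterministic adaptive design with $N$ questions, there are $\mu_0,\hat\mu\in\cP_{\lambda,\lambda'}$ with $\cU(\mu_0,\hat\mu)\ge\beta\pi^{-2}(N+1)^{-2}$ such that $(c_0,\mu_0)$ and $(c_0,\hat\mu)$, breaking ties in favor of {\rm A}, give the same answers.
\end{proposition}

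\subsection{Weaker regularity}

An extension to H\"older spectra is conjectured in \cite[Remark 6.2]{CCJ}. Suppose $\mu_0,\hat\mu\in\cP_\lambda$ have $\gamma$-H\"older spectra with constant $\lambda'$, where $0<\gamma\le1$. Then \eqref{eq:omega} becomes $\omega(t)\le\lambda\lambda't^{1+\gamma}$, and the interpolation error is at most $\lambda'm^{-1-\gamma}$. With these two changes, the proof of Theorem~\ref{thm:Rate} gives errors $O(c_0^{\gamma n}+m^{-1-\gamma})$. For the choice in (b), this is $N^{-1-\gamma}$ up to a logarithmic factor.

Boundedness of the spectra cannot simply be dropped from Theorem~\ref{thm:Sep}. The pairs $(c,h)$ and $(\sqrt c,\sqrt h)$ rank the two options of every $G_{p,q}$ in the same way.

\section{Concluding Remarks}\label{sec:Conc}

Identifiability and the convergence rate are the exact and the approximate case of one inequality. The faster rate is an asymptotic statement: $D(m,n)$ asks about very small probabilities and, like the theory in \cite{CCJ}, assumes error-free answers. We have not revisited the bounds on distinguishing power in \cite{CCJ}, nor its multiple-choice and infinite-horizon extensions.

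\appendix

\section{Related works}\label{sec:Related}

The model, the questions $G_{p,q}$, the identity \eqref{eq:U}, the use of bisection, and the compactness route to finite-sample identifiability come from \cite{CCJ}. That paper also records the relation $h\circ g=c\,h$ for the indifference curve $g$, and it iterates $g$ toward $0$. Lemma~\ref{lem:Chain} takes over the role of its Lemma B.1, of the case analysis in its Section B.4, and of its Proposition 6.4.

The relation $h\circ g=c\,h$ is Schr\"oder's equation. Recovering a solution from its behavior at the fixed point goes back to Koenigs \cite{Koenigs}. For real-variable versions and ratios of iterates, see Szekeres \cite{Szekeres}, Kuczma \cite{Kuczma} and Seneta \cite{Seneta}. The case $\delta=0$ of Lemma~\ref{lem:Chain} is in substance the classical uniqueness argument, and we claim no novelty for that idea. What we add is its application to this problem in a finite form that tolerates errors, allows two different multipliers, and asks for no regularity of $g$.

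Chaining indifferences is an established device in the measurement of utility and probability weighting \cite{WD,Abdellaoui,KW}. The power indeterminacy noted in Section~\ref{sec:Disc} is also familiar in that field. The proof of Proposition~\ref{prop:Lower} is the usual packing by disjoint bumps \cite{KT}.

Among recent works, Liu, Liu and Wei \cite{LLW} obtain distinguishing questions for distortion riskmetrics by a linear separation argument, and they treat noisy answers over a finite set of candidates. Their learner chooses the numerical losses freely, so the argument does not cover three states with an unknown cost. Zhang, Delage and Xu \cite{ZDX} elicit value and distortion functions jointly by a polyhedral method.

\section{Proofs}\label{sec:Proofs}

\subsection{Proof of Lemma~\ref{lem:Chain}}\label{pf:Chain}

Let $p_0,\dots,p_n$ be the chain from $p$. The errors $e_i:=|h(p_i)-c^ih(p)|$ satisfy $e_0=0$ and $e_i\le\delta+c\,e_{i-1}$, and likewise for $(\hat c,\hat h)$. Hence
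\[
|h(p_n)-c^nh(p)|\le\eta\quad\text{and}\quad|\hat h(p_n)-\hat c^{\,n}\hat h(p)|\le\eta.
\]
In particular $p_n\le h(p_n)\le c^n+\eta$, so $|h(p_n)-k\hat h(p_n)|\le\omega(c^n+\eta)$. Since $k\le\lambda$, these three bounds give
\[
|c^nh(p)-k\hat c^{\,n}\hat h(p)|\le E:=(1+\lambda)\eta+\omega(c^n+\eta).
\]
The same argument for the chain from $1$ gives $|c^n-k\hat c^{\,n}|\le E$. Therefore
\[
c^n|h(p)-\hat h(p)|\le|c^nh(p)-k\hat c^{\,n}\hat h(p)|+|k\hat c^{\,n}-c^n|\,\hat h(p)\le2E,
\]
which is \eqref{eq:h}. The first tie $(1,q)$ of the chain from $1$ says that $|h(q)-c|\le\delta$ and $|\hat h(q)-\hat c|\le\delta$, which gives \eqref{eq:c}.\qed

\subsection{Proof of Theorem~\ref{thm:Sep}}\label{pf:Sep}

Both distortions lie in $\cH_\lambda$ for some finite $\lambda$. We argue for arbitrary $(c,h)\in(0,1)\times\cH_\lambda$ and $(\hat c,\hat h)\in[0,1]\times\cH_\lambda$. Suppose no $G_{p,q}$ produces opposite strict preferences, that is,
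\[
\big(h(q)-c\,h(p)\big)\big(\hat h(q)-\hat c\,\hat h(p)\big)\ge0,\qquad p,q\in[0,1].
\]
Fix $p>0$. Since $0<c\,h(p)<1$, the first factor vanishes at some $q\in(0,1)$, is negative to its left, and is positive to its right. By continuity the second factor vanishes there too, so $(p,q)$ is a $0$-tie with $q>0$. Repeating this step gives $0$-chains of every length from every $p>0$. By \eqref{eq:h},
\[
\|h-\hat h\|_\infty\le2\,\omega(c^n)/c^n\longrightarrow0\qquad(n\to\infty).
\]
Thus $h=\hat h$, and $c=\hat c$ by \eqref{eq:c}.\qed

\subsection{Proof of Theorem~\ref{thm:Finite}}\label{pf:Finite}

Suppose not. Then for each $N$ there are $(c_N,h_N)\in I\times\cH_\lambda$ and $(\hat c_N,\hat h_N)\in[0,1]\times\cH_\lambda$ that share an optimal answer to each of $G_1,\dots,G_N$ and satisfy $|c_N-\hat c_N|+\|h_N-\hat h_N\|_\infty\ge\varepsilon$. By the Arzel\`a--Ascoli theorem, $\cH_\lambda$ is compact in the uniform norm. So along a subsequence these pairs converge to distinct limits in $I\times\cH_\lambda$ and $[0,1]\times\cH_\lambda$.

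By Section~\ref{pf:Sep}, the limits have opposite strict preferences on some $G_{p,q}$. The risk \eqref{eq:Risk} is jointly continuous in the cost, the distortion and the lottery. Hence the limits have opposite strict preferences on some $G_i$, and so do $(c_N,h_N)$ and $(\hat c_N,\hat h_N)$ for all large $N$ in the subsequence. For $N\ge i$ this is a contradiction.\qed

\subsection{Proof of Proposition~\ref{prop:Grid}}\label{pf:Grid}

Let $\delta:=2\lambda/J$, with $J$ large enough that $\delta<1$, and let $r_j$ be the output of the bisection at $j/J$. By \eqref{eq:Bis} and the Lipschitz bound on $h$ and $\hat h$, the pair $(p,r_j)$ is a $\delta$-tie for every $p\in[(j-1)/J,j/J]$. So $\delta$-chains of every length start from every $p$.

Choose $n$ with $c\sqrt\delta<c^n\le\sqrt\delta$. Then $n=O(\ln J)$, so $\eta\le n\delta\le\sqrt\delta$ for large $J$. Lemma~\ref{lem:Chain} and \eqref{eq:omega} give
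\[
|c-\hat c|+\|h-\hat h\|_\infty=O\big(\sqrt\delta+\eta/\sqrt\delta\big).
\]
As $\eta\le n\delta$, the right-hand side tends to $0$, so $\hat c\le(1+c)/2$ for large $J$. The geometric sum defining $\eta$ then gives $\eta\le2\delta/(1-c)$, and the right-hand side is $O(\sqrt\delta)=O(J^{-1/2})$.\qed

\subsection{Proof of Proposition~\ref{prop:Lower}}\label{pf:Lower}

Let $M:=N+1$. For $\theta\in\{0,1\}^M$, define
\[
h_\theta(p):=p+\beta p(1-p)+\theta_j\,\frac{\beta\sin^2(\pi Mp)}{\pi^2M^2},\qquad p\in\Big[\frac{j-1}M,\frac jM\Big],\quad j=1,\dots,M.
\]
Then $h_\theta$ is $C^1$, with $h_\theta(0)=0$, $h_\theta(1)=1$, and $-4\beta\le h_\theta''\le0$ off the grid. So $\sigma(\alpha):=h_\theta'(1-\alpha)$ is nondecreasing and $\lambda'$-Lipschitz, with $\sigma(0)=1-\beta\ge0$ and $\sigma(1)=1+\beta<\lambda$. Let $\mu_\theta$ have an atom of mass $\sigma(0)$ at $0$ and density $(1-\alpha)\sigma'(\alpha)$ on $(0,1)$. Its spectrum is $\sigma$ and its total mass is $\int_0^1\sigma=1$. Thus $\mu_\theta\in\cP_{\lambda,\lambda'}$, with distortion $h_\theta$.

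There are $2^{N+1}$ values of $\theta$ and only $2^N$ answer sequences, so two different values give the same answers. By \eqref{eq:U}, the corresponding measures are at distance $\beta\pi^{-2}M^{-2}$.\qed

\end{document}
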